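\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Semialgebraic Lyapunov Functions and Fixed-time Stability for Semialgebraic Systems with a Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous semialgebraic vector fields $f$, such as polynomial ones, whose equilibrium stays globally asymptotically stable under all disturbances of size at most $\epsilon\|f(x)\|$, for some $\epsilon>0$. We prove that every such system has a semialgebraic Lyapunov function that certifies any prescribed smaller level $\epsilon'$. Its complexity is bounded in terms of the dimension, the complexity of $f$ and $\epsilon-\epsilon'$, independently of the coefficients. Neither homogeneity nor a condition on the Jacobian is assumed. If $\|f\|$ is also radially unbounded, then scaling $f$ by suitable powers of its norm gives fixed-time stability with the same supremal margin. Both conclusions can fail without a margin. The main tool is a theorem of independent interest: for a bounded continuous semialgebraic field, reachability over unbounded time is semialgebraic up to an arbitrarily small error in the velocity.
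\end{abstract}

\section{Introduction}
Normalization is the simplest way to accelerate a stable system. Under suitable conditions on the objective, dividing a gradient field by its norm gives finite-time stability \cite{cortes}, and combining two powers of the norm gives fixed-time stability (FxTS) in the sense of \cite{polyakov}, see \cite{gargpanagou}. This was extended to exponentially stable systems in \cite{ozaslan}. Recently, Garg \cite{garg} proposed that such a scaling makes global asymptotic stability (GAS) equivalent to FxTS in general. The scaling theorems proved there assume that the symmetric part of the Jacobian is uniformly negative definite, or satisfies a semidefinite variant of this condition.

Some assumption is needed. The origin is GAS for
\begin{align}\label{eq: focus}
f(x)=(-x_2,x_1)-\|x\|^2x ,
\end{align}
but nonzero solutions satisfy $\|\dot x\|\geq\|x\|\sim(2t)^{-1/2}$. Their orbits have infinite length, so no locally bounded positive multiple of $f$ traverses them in finite time.

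Scaling changes only the speed. It is therefore natural to put the assumption on the direction of $f$, and to ask that GAS survive all disturbances of size at most $\epsilon\|f(x)\|$. We call the supremum of such $\epsilon<1$ the \textit{margin}. Gradient flows of proper functions with a single critical point, a minimum, have a positive margin however degenerate that minimum is. For analytic or semialgebraic gradients, the inequalities of \L ojasiewicz and Kurdyka bound the length of orbits \cite{loja,kurdyka98}. The same method covers fields that make a uniformly acute angle with such a negative gradient \cite{absil}. This leads to our question: does every semialgebraic system with a positive margin have a semialgebraic Lyapunov function with this angle condition?

Known converse theorems of an algebraic kind need special structure. They give polynomial Lyapunov functions on bounded sets for smooth exponentially stable systems \cite{peet}, rational ones for homogeneous systems \cite{ahmadi}, and semialgebraic ones for certain planar and five-dimensional singularities \cite{gasanov}. The general picture is negative. There are GAS polynomial systems with no continuous semialgebraic Lyapunov function \cite[Theorem 11.1]{gasanov}, and stability of polynomial systems is undecidable \cite{korda,shevchenko}.

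We answer the question affirmatively for continuous semialgebraic fields in every dimension. There are three results.
\begin{enumerate}
\item For a bounded field, a semialgebraic preorder lies between the reachability relations at any two distinct disturbance levels (Theorem \ref{thm: reach}).
\item A system that is GAS at level $\epsilon$ has a semialgebraic Lyapunov function for each level $\epsilon'<\epsilon$ (Theorem \ref{thm: converse}).
\item If $\|f\|$ is radially unbounded, then GAS with a positive margin is equivalent to FxTS, with the same margin, of the scaled system of \cite{garg} with suitable exponents (Theorem \ref{thm: equivalence}).
\end{enumerate}
The complexity bounds in the first two results do not depend on coefficients or Lipschitz constants. The closest precedents for the first are the converse and completeness theorems for robust safety in \cite{franzle,ratschan,platzer}, which rely on bounded regions or bounded horizons. They do not apply to the direction field $f/\|f\|$ near an equilibrium, where it need not be uniformly continuous and can have structure at infinitely many scales.

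Section \ref{sec: prelim} fixes the setting. Section \ref{sec: reach} proves the reachability theorem, Section \ref{sec: stability} derives the stability results, and Section \ref{sec: conclusions} lists what remains open.

\section{Mathematical Preliminaries}\label{sec: prelim}
\textit{Notations}: The Euclidean norm is $\|\cdot\|$, and its closed unit ball is $\B$. For $z=(t,x)\in\R\times\R^k$ we write $t(z)=t$ and $|z|=\max\{|t|,\|x\|/2\}$. The distance to the empty set is $\infty$. For a relation $D$, the sets $D(A)$ and $D^{-1}(A)$ are the image and preimage of $A$, and $D^*$ is the reflexive and transitive closure. A preorder is a reflexive and transitive relation.

Let $f:\R^n\to\R^n$ be continuous and semialgebraic, with $f(x)=0$ exactly at $x=0$. For $0\leq\epsilon<1$, consider
\begin{align}\label{eq: sys}
\dot x\in f(x)+\epsilon\|f(x)\|\B ,
\end{align}
and, for $0<p<1$ and $q<0$, its scaled version
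\begin{align}\label{eq: scaled}
\dot x\in\left(\|f(x)\|^{-p}+\|f(x)\|^{-q}\right)\left(f(x)+\epsilon\|f(x)\|\B\right),
\end{align}
whose right-hand side is $\{0\}$ at the origin. For $\epsilon=0$, this is the modified system of \cite{garg}.

\begin{Definition}
The origin is GAS for one of these inclusions if there is a class-$\mathcal{KL}$ function $\vartheta$ such that every maximal solution satisfies $\|x(t)\|\leq\vartheta(\|x(0)\|,t)$ for all $t\geq0$. It is FxTS if, in addition, there is $T_{\max}<\infty$ such that every solution vanishes for $t\geq T_{\max}$.
\end{Definition}

A semialgebraic set has \textit{complexity} at most $M$ if it is a Boolean combination of sign conditions on at most $M$ real polynomials of degree at most $M$. Functions and relations are measured by their graphs.

Each argument below has a stated list of \textit{data}. A quantity is \textit{controlled} if it is bounded in terms of the data, and a small positive constant is controlled if its reciprocal is. The letters $C,c$ and the constants in $O(\cdot)$ are controlled. A set, function or relation is \textit{simple} if it is semialgebraic of controlled complexity. This places no restriction on its coefficients.

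\begin{Lemma}[see \cite{bcr,vdd}]\label{lem: facts}
The following statements hold.
\begin{enumerate}
\item A set defined from simple sets by a first-order formula of controlled length is simple. The formula may quantify over all sets of a given controlled complexity, since these form one semialgebraic family.
\item A simple family of nonempty sets has a simple selection.
\item The boundary of a simple set lies in the zero set of a nonzero polynomial of controlled degree.
\item A locally bounded simple function on $\R^n\setminus\{0\}$ is at most a constant multiple of $(\|x\|+\|x\|^{-1})^k$, with $k$ controlled. The multiple need not be controlled.
\end{enumerate}
\end{Lemma}

A \textit{Lipschitz graph} of dimension $j$ is the image of a simple map $\chi:\R^j\to\R^n$ with controlled Lipschitz constant such that $\pi\circ\chi$ is the identity, where $\pi$ gives the first $j$ coordinates in some orthonormal basis.

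\begin{Lemma}[\cite{kurdyka92,pawlucki}]\label{lem: graphs}
A simple subset of $\R^n$ of dimension at most $j$ is covered by a controlled number of Lipschitz graphs of dimension at most $j$.
\end{Lemma}

The cited decompositions give graphs over cells, with a Lipschitz constant that depends only on $n$. McShane's formula extends each of them to a graph over the whole coordinate space. The decomposition holds over every real closed field, so first-order compactness bounds the number and complexity of the cells.

\section{New results on reachability}\label{sec: reach}
Let $\Omega\subset\R^n$ be open, and let $u:\Omega\to\B$ be continuous and semialgebraic. For $s\in[0,1]$, an \textit{$s$-curve} is a Lipschitz curve in $\Omega$ with $\|\dot x-u(x)\|\leq s$ almost everywhere. It is \textit{closed} if it returns to its initial point at a later time. We write $(t,x)\to_s(t',x')$ if $t\leq t'$ and an $s$-curve on $[t,t']$ joins $x$ to $x'$. Speeds are at most $2$, so
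\begin{align}\label{eq: causal}
a\to_s b\quad\Longrightarrow\quad|b-a|=t(b)-t(a).
\end{align}

\begin{Theorem}\label{thm: reach}
Let $u:\Omega\to\B$ be continuous and semialgebraic on an open set $\Omega\subset\R^n$, and let $0\leq s<s'\leq1$. There is a constant $C$, depending only on $n$, the complexity of $u$ and $s'-s$, with the following properties.
\begin{itemize}
\item[(i)] There is a semialgebraic preorder $\preceq$ on $\R\times\Omega$, of complexity at most $C$ and invariant under time shifts, such that
\begin{align*}
a\to_s b\ \Longrightarrow\ a\preceq b\ \Longrightarrow\ a\to_{s'}b .
\end{align*}
\item[(ii)] If no $s'$-curve is closed, then every $s$-curve spends a total time of at most $C\sigma$ in any ball of radius $\sigma$.
\end{itemize}
\end{Theorem}

For very short times, straight segments describe reachability. We extend this description by induction on the dimension of an exceptional set. Near that set, the motion is coded by a walk whose state consists of a position along the set, a scale, and one of finitely many colors. We first analyze such walks.

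\subsection{A translation-invariant model}
Fix integers $j\geq0$ and $N\geq1$, and let $0<\delta\leq1$. The data are $j$, $N$, $\delta$ and the complexities of the given relations.

A \textit{mode} is a pair $v=(\rho,i)$ with \textit{height} $\rho>0$ and \textit{color} $i\in\{1,\dots,N\}$. A \textit{state} is a pair $g=(z,v)$ with \textit{position} $z\in\R^{1+j}$. A \textit{step} of height $\rho$ is a triple $(v,v',\Delta)$ with
\begin{align}\label{eq: step}
\rho/3\leq\rho'\leq3\rho,\qquad \rho/3\leq t(\Delta)\leq|\Delta|\leq3\rho .
\end{align}
A \textit{rule} $T$ is a set of steps. We view it as the relation that leads from $(z,v)$ to $(z+\Delta,v')$ for every $z$. The \textit{duration} of a path is its total increase in $t$. A path of duration $\tau$ moves the position by at most $9\tau$.

Put $\lambda=\rho'/\rho$ and $w=\Delta/\rho$. For fixed colors, we measure the distance between triples by the maximum norm in the coordinates $(\log\rho,\log\lambda,w)$. Let $T_\delta$ be the set of steps whose closed $\delta$-ball lies in $T$. It is simple when $T$ is, and $(T_\delta)_{\delta'}=T_{\delta+\delta'}$.

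We will often \textit{shift} a path, as follows. The heights of the steps of a path of duration $\tau$ sum to at least $\tau/3$. By adding the same vector to every $w$, we can therefore move the final position of a $T_{\delta+\delta'}$-path by any vector of norm at most $\delta'\tau/3$. The result is a $T_\delta$-path with the same initial state and the same modes.

We say that $R$ \textit{encloses} a rule $E$ in $T$ if $R$ is a simple preorder, invariant under translations of $z$, and $E\subset R\subset T^*$.

\begin{Proposition}\label{prop: model}
Let $T$ be a simple rule.
\begin{itemize}
\item[(a)] The rule $T_\delta$ is enclosed in $T$. If $T$ varies in a simple family, so does the enclosing preorder.
\item[(b)] Let $R\supset T_{\delta/2}$ be a simple preorder, $z_*\in\R^{1+j}$ and $\sigma>0$. Consider the pairs in $T_\delta^*$ that start within $100\sigma$ of $z_*$ and have duration in $[\sigma,100\sigma]$. They are covered by a controlled number of simple products $G\times G'\subset R$.
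\end{itemize}
\end{Proposition}

The proof needs four lemmas. Let $K=\{z:|z|\leq9t(z)\leq9\}$. A pair of states $g_0=(0,v_0)$, $g_1=(z_1,v_1)$ is \textit{normalized} if $z_1\in K$ and $t(z_1)=1$. An \textit{$E$-barrier} for this pair is a simple set of states that contains $g_0$, omits $g_1$, and cannot be left by an $E$-step with both positions in $K$.

\begin{Lemma}\label{lem: separation}
Let $E$ and $T$ be simple rules. Suppose that, after any dilation of $(z,\rho)$, every normalized pair outside $T^*$ has an $E$-barrier. Then $E$ is enclosed in $T$ by a preorder defined from $E$ by a fixed first-order formula.
\end{Lemma}
\begin{proof}
We claim that for every $(g_0,g_1)\notin T^*$ some simple $E$-invariant set contains $g_0$ and omits $g_1$. Translate $g_0$ to position $0$. If $t(z_1)\leq0$, take $\{g_0\}\cup\{t>0\}$. Otherwise, dilate so that $t(z_1)=1$. If $z_1\notin K$, take $\{|z|\leq9t\}$. If $z_1\in K$, restrict a barrier to $K$ and add $\{t>1\}$. Translations and dilations preserve complexity, so the claim holds with one controlled bound $M$.

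Now let $gRg'$ mean that every $E$-invariant set of complexity at most $M$ that contains $g$ also contains $g'$. This preorder is translation invariant and contains $E$. It lies in $T^*$ by the claim, and it is simple by Lemma \ref{lem: facts}.
\end{proof}

Dilations preserve the data and commute with $T\mapsto T_\delta$, so we will not mention them again. The next lemma makes the dependence on the position polynomial.

\begin{Lemma}\label{lem: potential}
Let $(g_0,g_1)\notin T^*$ be normalized. There are polynomials $\Phi_v(z)$, of controlled degree and with controlled coefficients, such that:
\begin{itemize}
\item[(P1)] $\Phi_{v'}(z')\geq\Phi_v(z)+t(z'-z)/20$ whenever a $T_\delta$-path joins $(z,v)$ to $(z',v')$ and $|z|,|z'|\leq20$;
\item[(P2)] $\Phi_{v_0}(0)\geq\Phi_{v_1}(z_1)+1/2$;
\item[(P3)] for each color and each range of heights $[\rho,2\rho]$, the map $v\mapsto\Phi_v$ is a step function with a controlled number of pieces.
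\end{itemize}
\end{Lemma}
\begin{proof}
Let $Y_v$ be the set of positions $z$ such that a $T_{\delta/2}$-path joins $g_0$ to $(z,v)$. Shifting shows that $\dist(z_1,Y_{v_1})\geq\delta/12$. Put
\begin{align*}
\theta_v(z)=\max\{0,\,1-12\dist(z,Y_v)/\delta\}.
\end{align*}
Then $\theta_{v_0}(0)=1$ and $\theta_{v_1}(z_1)=0$. If a $T_{\delta/2}$-path from $v$ to $v'$ has displacement $\Delta$, then $Y_v+\Delta\subset Y_{v'}$, and hence $\theta_{v'}(\cdot+\Delta)\geq\theta_v$.

Let $\xi$ be a $1$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ for $|z|\leq21$ and to $0$ for $|z|\geq22$. For small controlled $\kappa$, take a polynomial $k\geq0$ with
\begin{align*}
\int_{|y|\leq42}k=1,\qquad\int_{\kappa\leq|y|\leq42}k\leq\kappa .
\end{align*}
Landau's kernel, a multiple of a high even power of $1-\|y\|^2/10^4$, has these properties. The function $\tilde\Phi_v=(\xi\theta_v)*k+t/10$ is a polynomial of controlled degree with controlled coefficients.

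Consider a $T_{\delta/2}$-path from $(z,v)$ to $(z',v')$ with $|z|,|z'|\leq20$. Along it, the convolution increases by at least
\begin{align*}
\int k(y)\theta_v(z-y)\left[\xi(z'-y)-\xi(z-y)\right]dy\geq-\kappa|z'-z| ,
\end{align*}
because the bracket vanishes for $|y|\leq\kappa$ and for $|y|\geq42$. Since $|z'-z|\leq9t(z'-z)$, this gives (P1) for $\tilde\Phi$ and $T_{\delta/2}$-paths. Also, $\tilde\Phi_v=\theta_v+t/10+O(\kappa)$ for $|z|\leq20$, which gives (P2).

Finally, choose a rounding $v\mapsto\hat v$ that keeps colors, fixes $v_0$ and $v_1$, moves $\log\rho$ by at most $\delta/20$, and has a controlled number of pieces on each $[\rho,2\rho]$. It turns $T_\delta$-steps into $T_{\delta/2}$-steps with the same $\Delta$. Set $\Phi_v=\tilde\Phi_{\hat v}$.
\end{proof}

It remains to handle unbounded ranges of $\log\rho$. Put $\eta=\delta/10$, and fix a finite $\eta$-net of the values of $(\log\lambda,w)$ allowed by \eqref{eq: step}. A \textit{letter} consists of an ordered pair of colors and a point of the net. It is \textit{available at $\rho$} if the corresponding step of height $\rho$ lies in $T_{9\eta}$. The set of available letters changes only at a controlled number of heights, which we call \textit{thresholds}.

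For $k=1,2$, let $H_k$ consist of the steps that are within $k\eta$ of an available letter at the same height. Then
\begin{align*}
T_\delta\subset H_1\subset H_2\subset T_{7\eta}.
\end{align*}
On each interval cut out by the thresholds, the available letters form a fixed directed graph on the colors. Only a controlled number of such graphs exist, so any constant attached to one of them is controlled.

By a \textit{component} we mean a strongly connected component that contains a cycle. The \textit{drift} of a cycle is its mean value of $\log\lambda$. A component is \textit{rising} if all its simple cycles have drift greater than $\eta$, \textit{falling} if all have drift less than $-\eta$, and \textit{mixed} otherwise. The next lemma is a pumping argument of the kind familiar from counter automata.

\begin{Lemma}\label{lem: cycles}
There are controlled constants $c>0$ and $\Lambda\geq3$ such that the following holds on each interval cut out by the thresholds.
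\begin{itemize}
\item[(G1)] A rising (falling) component has controlled weights $b_i>0$ such that each of its $H_1$-steps multiplies (divides) $\tilde\rho=b_i\rho$ by at least $1+c$.
\item[(G2)] Let $v,v'$ lie in one component, with heights at least a factor $\Lambda$ away from all thresholds. Suppose that the component is mixed, or is rising and $\rho'\geq\Lambda\rho$, or is falling and $\rho\geq\Lambda\rho'$. Then an $H_2$-path of duration at most $\Lambda\max\{\rho,\rho'\}$ leads from $v$ to $v'$.
\end{itemize}
\end{Lemma}
\begin{proof}
In a rising component, give each letter the length $\log\lambda-\eta-\log(1+c)$. For small $c$ all cycles have positive length. Let $-\log b_i$ be the shortest distance from a fixed color to $i$. This proves (G1), and the falling case is symmetric.

A component that is not falling has a cycle of drift at least $-\eta$. With the freedom allowed in $H_2$, one tour of this cycle can raise $\log\rho$ by any amount in some nondegenerate interval of positive numbers. Sums of such amounts cover a half-line. If $\rho'/\rho$ is large enough, we can thus walk to the cycle, tour it repeatedly, and walk on to $v'$. The heights stay within a controlled factor of $[\rho,\rho']$, and their sum is $O(\rho')$. Descent in a component that is not rising is symmetric. In a mixed component, modes of comparable heights are joined by first ascending by a controlled factor and then descending. Taking $\Lambda$ large gives (G2).
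\end{proof}

A \textit{band} is a maximal interval of heights that are at least a factor $\Lambda$ away from all thresholds. A mode is \textit{critical} if its height is within a factor $3\Lambda$ of a threshold. Every step either has both heights in one band or has two critical modes. Let $E$ be the set of $H_1$-steps with both heights in one band.

\begin{Lemma}\label{lem: band}
The rule $E$ is enclosed in $T_{5\eta}$.
\end{Lemma}
\begin{proof}
Let $V$ be the set of modes of one band and one component, and let $E_V$ be the part of $E$ inside $V$. It suffices to enclose each $E_V$. Indeed, restrict each enclosing preorder to its own $V$. These preorders and the remaining steps of $E$ generate a preorder between $E$ and $T_{5\eta}^*$. A chain cannot return to a component that it has left, so at most $2N$ factors are needed, and the generated preorder is simple.

We apply Lemma \ref{lem: separation} to a normalized pair outside $T_{5\eta}^*$. We may assume $v_0,v_1\in V$, since otherwise $\{g_0\}$ or $\R^{1+j}\times V$ is a barrier. Steps inside $K$ involve only heights up to $9$. Below, $h$ and $1/J$ are small controlled constants. They are chosen last, and the constants $C$ do not depend on them.

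\textit{Rising component.} By (G1), every step satisfies $|\Delta|\leq C_1(\tilde\rho'-\tilde\rho)$. If $\tilde\rho(v_0)\geq h^2$, then paths from $g_0$ inside $K$ have a controlled number of steps, and their endpoints form a barrier. Otherwise, put
\begin{align*}
A_0=\{(z,v):v\in V,\ |z|\leq C_1\tilde\rho,\ \tilde\rho\leq h\},
\end{align*}
and let $A$ be the part of $E_V^*(A_0)$ with $t\leq1$. The inequality $|z|\leq C_1\tilde\rho$ persists along steps. A path that has left $A_0$ therefore has $\tilde\rho>h$, and it makes only a controlled number of further steps before time $1$. Hence $A$ is simple.

Suppose that $g_1\in A$. Then an $E_V$-path reaches $g_1$ from a state $(z,v)$ with $h<\tilde\rho\leq Ch$ and $|z|\leq Ch$. By (G2), an $H_2$-path leads from $g_0$ to the mode $v$, at a position of size $O(h)$. Appending a translate of the first path gives a $T_{7\eta}$-path from $g_0$ to $(z_1+O(h),v_1)$. Shifting it gives a $T_{5\eta}$-path to $g_1$, a contradiction. So $A$ is a barrier.

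\textit{Falling component.} Now $|\Delta|\leq C_1(\tilde\rho-\tilde\rho')$. Run the same argument backward from $g_1$, with $|z-z_1|$ in place of $|z|$, and with predecessors at times $t\geq0$ in place of successors. The complement of the resulting set is a barrier.

\textit{Mixed component.} Apply Lemma \ref{lem: potential} to the rule $T_{5\eta}$, with $2\eta$ in place of $\delta$. Then (P1) holds along $H_2$-paths. We construct functions $\Psi_v$, $v\in V$, with three properties:
\begin{itemize}
\item $(z,v)\mapsto\Psi_v(z)$ is simple for $\rho\leq9$;
\item $\Psi$ does not decrease along $E_V$-steps inside $K$;
\item $|\Psi_v-\Phi_v|<1/4$ on $K$.
\end{itemize}
By (P2), the state $g_0$ together with the states satisfying $v\in V$, $\rho\leq9$ and $\Psi_v(z)\geq\Psi_{v_0}(0)$ then forms a barrier.

Let $h_0$ be the smaller of $h$ and the supremum of the band, and let $I=[e^{-J}h_0,h_0]$. The heights of the band in $[e^{-J}h_0,9]$ span a controlled ratio, so $\Phi$ is simple there by (P3). If the band does not contain $I$, it has no lower heights, and we take $\Psi=\Phi$.

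Otherwise, choose $v_*\in V$ of height $\rho_*=e^{-J}h_0$, and put $F=\Phi_{v_*}$. For $v\in V$ with $\rho\leq h_0$, apply (P1) to the paths from $v_*$ to $v$ and back given by (G2). This yields
\begin{align}\label{eq: close}
|\Phi_v-F|\leq C\max\{\rho,\rho_*\}\quad\text{for }|z|\leq19 .
\end{align}
For $\rho\in I$, the polynomials $\psi_v=(\Phi_v-F)/\rho$ thus have coefficients bounded by $C$.

For a step and a family $\phi_v$ of polynomials with such bounds, write
\begin{align*}
\mathcal L\phi=\nabla F^Tw+\lambda\phi_{v'}-\phi_v .
\end{align*}
By Taylor's formula, the function $F+\rho\phi_v$ increases along the step from $z\in K$ by
\begin{align}\label{eq: taylor}
\rho\left(\mathcal L\phi(z)+O(\rho)\right).
\end{align}
By (P1), it follows that $\mathcal L\psi\geq1/60-Ch$ on $K$ for all $E_V$-steps with both heights in $I$. The possible values of $(i,i',\lambda,w)$ do not depend on the height. We may therefore average this inequality over $\log\rho$. The polynomials
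\begin{align*}
\bar\psi_i=\frac1J\int_I\psi_{(\rho,i)}\frac{d\rho}{\rho}
\end{align*}
satisfy $\mathcal L\bar\psi\geq1/60-C(h+1/J)$ on $K$ for every $E_V$-step. The term $1/J$ accounts for the two ends of $I$.

Choose a step function $\omega(\rho)\in[0,1]$ with $O(J)$ pieces that changes by $O(1/J)$ along any step. Make it $0$ on and below the lowest third of $I$, and $1$ on and above the highest third, on the logarithmic scale. Put $\phi=\omega\psi+(1-\omega)\bar\psi$. Define $\Psi_v=F+\rho\phi_v$ for $\rho\leq h_0$, and $\Psi_v=\Phi_v$ for $\rho>h_0$.

If a step involves a height above $I$, then $\Psi=\Phi$ at both ends. If it involves a height below $I$, then $\phi=\bar\psi$ at both ends. In the remaining case,
\begin{align*}
\mathcal L\phi=\omega\mathcal L\psi+(1-\omega)\mathcal L\bar\psi+O(1/J).
\end{align*}
By (P1) and \eqref{eq: taylor}, $\Psi$ does not decrease in any of these cases, once $h$ and $1/J$ are small. Below $I$ it is given by the formula $F+\rho\bar\psi_i$, so it is simple for $\rho\leq 9$. Finally, \eqref{eq: close} gives $|\Psi_v-\Phi_v|\leq Ch$ on $K$.
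\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: model}]
(a) Take a normalized pair outside $T^*$, and apply Lemma \ref{lem: potential} with $5\eta$ in place of $\delta$. Let $R_E$ enclose $E$ in $T_{5\eta}$. Let $A_0$ consist of $g_0$ and all states $(z,v)$ such that $z\in K$, $v$ is critical and $\Phi_v(z)\geq\Phi_{v_0}(0)$. This set is simple by (P3), and so is $A=R_E(A_0)$.

By (P1), every state of $A$ with position in $K$ satisfies $\Phi\geq\Phi_{v_0}(0)$. Thus $g_1\notin A$. Consider a $T_\delta$-step inside $K$ that starts in $A$. If it belongs to $E$, it ends in $A$ by transitivity. Otherwise its final mode is critical, and it ends in $A_0$ by (P1). So $A$ is a barrier, and Lemma \ref{lem: separation} gives (a), including the dependence on parameters.

(b) Assume $\sigma=1$ and $z_*=0$, and let $h$ be small and controlled. Take a $T_\delta$-path joining one of the given pairs $(g,g')$.

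Suppose first that it has a step of height at least $h$. The possible endpoints of such steps can be divided into a controlled number of small boxes. If the boxes are small enough, the two that contain the endpoints of our step satisfy $B_1\times B_2\subset T_{\delta/2}$. Then $(g,g')\in R^{-1}(B_1)\times R(B_2)\subset R$.

Suppose next that all steps have height below $h$. Consider the states visited between $1/3$ and $2/3$ time units after the start. One of them has a mode $v$ that is critical or lies in a mixed component of a band. Otherwise they would form an $E$-path of duration $O(h)$ by (G1), whereas their duration is at least $1/3-6h$.

If $v$ is critical, round it to a fixed net of the critical modes, moving $\log\rho$ by at most $\eta/10$. Otherwise, use (G2) to insert a detour from $v$ to a fixed mode of its band and component, and back. Choose that fixed mode at the smaller of $h$ and the supremum of the band, so that the detour has duration $O(h)$.

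In both cases we obtain a $T_{7\eta}$-path that visits a mode from a list of controlled size and ends in the mode of $g'$, with a position error $O(h)$. The parts before and after the visit each last at least $1/3$. Shift them so that the visit occurs at a point of $h\mathbb Z^{1+j}$ and the path ends at $g'$. The result is a $T_{5\eta}$-path through one of a controlled number of states $g_*$. Hence $(g,g')\in R^{-1}(g_*)\times R(g_*)\subset R$.
\end{proof}

\subsection{Removing the exceptional set}
The data are now $n$, the complexity of $u$ and $s'-s$. Write $\to$ for $\to_{s'}$. All relations on $\R\times\Omega$ that we construct are invariant under time shifts. Functions of $x$ are also regarded as functions of $(t,x)$.

\begin{Definition}
Let $D$ be a simple relation contained in $\to$.
\begin{enumerate}
\item $D$ has \textit{range} $r:\Omega\to(0,\infty]$ if, for every $a$, we have $a\in D(a)$ and no $s$-curve leaves $D(a)$ at or before the time $t(a)+r(a)$.
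\item $D$ has \textit{finite rank} if there is a simple relation $D^+$ contained in $\to$ with the following property. For all $a_0\in\R^{1+n}$ and $\sigma>0$, the pairs $(a,b)\in D$ with
\begin{align}\label{eq: window}
|a-a_0|\leq\sigma\leq|b-a|\leq2\sigma
\end{align}
are covered by a controlled number of simple products $P\times Q\subset D^+$.
\end{enumerate}
A simple set $S\subset\R^n$ is \textit{exceptional} if some $D$ of finite rank has a range $r\geq c_0\dist(\cdot,S)$. Here $c_0>0$ is controlled, and $r$ is either identically $\infty$ or is simple and $\frac1{20}$-Lipschitz for $\|\cdot\|$.
\end{Definition}

The covering property persists if the bounds in \eqref{eq: window} are relaxed by controlled factors. Finite rank passes to simple subrelations and to unions. It also passes to the composition of $D_1$ and $D_2$. Indeed, lengths add by \eqref{eq: causal}, so one of the two factors has length at least $\sigma/2$. We then use the products $P\times D_2(Q)$ or $D_1^{-1}(P)\times Q$.

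\begin{Lemma}\label{lem: base}
The set $\R^n$ is exceptional.
\end{Lemma}
\begin{proof}
Put $\gamma=(s'-s)/4$. Let $20r(x)$ be the supremum of the radii $\varrho\leq1$ such that $x+\varrho\B\subset\Omega$ and the oscillation of $u$ on this ball is at most $\gamma$. Then $r$ is positive, simple and $\frac1{20}$-Lipschitz. Define
\begin{align*}
D(a)=\{a+\tau(1,e):0\leq\tau\leq r(a),\ \|e-u(a)\|\leq s+\gamma\}.
\end{align*}
These segments are $(s+2\gamma)$-curves. Up to the time $t(a)+r(a)$, an $s$-curve starting in $D(a)$ has velocity within $s+\gamma$ of $u(a)$. By convexity, $D$ has range $r$.

Let $D^+$ consist of the pairs joined by a straight segment that is an $s'$-curve. Divide the region in \eqref{eq: window} into boxes of diameter $c\gamma\sigma$, with $c$ small. Moving the endpoints of a segment within their boxes changes its velocity by at most $\gamma$. So a product of two boxes lies in $D^+$ as soon as it contains a pair of $D$ satisfying \eqref{eq: window}.
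\end{proof}

\begin{Lemma}\label{lem: induction}
Let $S$ be simple, let $\Gamma$ be a Lipschitz graph of dimension $j$, and suppose that $S\cup\Gamma$ is exceptional. Then $S\cup S'$ is exceptional for some simple set $S'$ of dimension less than $j$. If $j=0$, then $S'$ is empty.
\end{Lemma}
\begin{proof}
Let $D,r,c_0$ be given for $S\cup\Gamma$. We may assume that $r$ is finite. Write $\Gamma=\chi(\R^j)$, with projection $\pi$, and note that
\begin{align}\label{eq: graph}
\|x-\chi(\pi x)\|\leq C\dist(x,\Gamma).
\end{align}
For $a=(t,x)$, put $z(a)=(t,\pi x)$. Let $L$ be the set of pairs $(a,b)\in D$ with $c_0\dist(a,\Gamma)\leq r(a)$ and $|b-a|=r(a)$.

\textit{Step 1: coding $L$ by states.} Say that $(z,\rho)$ \textit{fits} $a$ if $|z(a)-z|\leq\rho/10$ and $\rho\leq r(a)\leq2\rho$. Fix $z=(t,\zeta)$ and $\rho$, and consider the pairs $(a,b)\in L$ such that $(z,\rho)$ fits $a$. By \eqref{eq: graph}, they start within $C\rho$ of $(t,\chi(\zeta))$. Finite rank covers them by products $P_g\times Q_g$ contained in $\to$, indexed by $g=(z,\rho,i)$ with $i\leq N$ and $N$ controlled. By Lemma \ref{lem: facts}, we can choose these sets as a simple family for $t=0$, and then extend the family by time shifts.

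After shrinking the sets, we may assume that $(z,\rho)$ fits every point of $P_g$. The Lipschitz bound on $r$ lets us also assume that every $b\in Q_g$ satisfies
\begin{equation}\label{eq: Q}
\begin{gathered}
0.9\rho\leq r(b)\leq2.2\rho,\\
0.9\rho\leq t(b)-t(z)\leq|z(b)-z|\leq2.1\rho .
\end{gathered}
\end{equation}
Write $g\rightsquigarrow g'$ if $Q_g\cap P_{g'}\neq\emptyset$. Every such transition satisfies \eqref{eq: step}. If a chain of transitions joins $g$ to $g'$, then $P_g\times Q_{g'}$ is contained in $\to$.

For a ball $U\subset\R^j$, let $T^U$ be the rule consisting of the steps $(v,v',\Delta)$ such that $(z,v)\rightsquigarrow(z+\Delta,v')$ for all $z\in\R\times U$. A smaller ball gives a larger rule. A $T^U$-path that stays over $U$ is a chain of transitions.

\textit{Step 2: choosing transitions in general position.} For fixed colors, the transitions form a simple set in the variables $(\zeta,\rho,\lambda,w)$. The boundaries of all these sets lie in the zero set of one nonzero polynomial of controlled degree,
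\begin{align*}
\Pi=\sum_{k,l}c_{kl}(\zeta)\,\rho^k\,e_l(\lambda,w),
\end{align*}
where the $e_l$ are distinct monomials. Consider the $c_{kl}$ and their first partial derivatives. Let $Z\subset\R^j$ be the union of the zero sets of those that do not vanish identically. Then $\dim Z<j$.

Fix $\zeta_0\notin Z$, and put $d=\dist(\zeta_0,Z)$. On the open ball of radius $d$ about $\zeta_0$, each $c_{kl}$ and each of its first partial derivatives has constant sign. Hence $|c_{kl}|\leq|c_{kl}(\zeta_0)|$ on one orthant of this ball. All norms on polynomials of a given degree are equivalent. After rescaling the ball, this gives, for $0<\mu\leq1$,
\begin{align}\label{eq: slow}
|c_{kl}(\zeta)-c_{kl}(\zeta_0)|\leq C\mu|c_{kl}(\zeta_0)|\quad\text{on }U=\zeta_0+\mu d\,\B .
\end{align}
If $d=\infty$, the same argument for all radii shows that the $c_{kl}$ are constant, and we take $U=\R^j$.

Put $m(\rho)=\sum_{k,l}|c_{kl}(\zeta_0)|\rho^k$, which is positive. Call a height $\rho$ \textit{good} for $\zeta_0$ if
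\begin{align*}
\max_l\Big|\sum_kc_{kl}(\zeta_0)\rho^k\Big|\geq\kappa\,m(\rho).
\end{align*}
For small controlled $\kappa$, every interval $[\rho_1/2,\rho_1]$ contains an interval of good heights of length $\kappa\rho_1$. To see this, choose $l$ maximizing $\sum_k|c_{kl}(\zeta_0)|\rho_1^k$. By equivalence of norms, the corresponding polynomial in $\rho/\rho_1$ has modulus at least $c\,m(\rho_1)$ somewhere on $[1/2,1]$, while its derivative is $O(m(\rho_1))$.

We claim that, for small controlled $\mu$ and $\delta$, the following holds.

\begin{itemize}
\item[($*$)] Let $g$ lie over $U$ and have good height. If $b\in Q_g$ and $(b,b')\in L$, then a $T^U_{2\delta}$-step leads from $g$ to a state $g'$ of good height with $b'\in Q_{g'}$.
\end{itemize}

Write $g=(z,\rho,i)$. Consider the values $(\lambda,w)$ for which $\lambda\rho$ is good and $(z+\rho w,\lambda\rho)$ fits $b$. By \eqref{eq: Q}, they include a cube of controlled side in a controlled region. Since $\rho$ is good, equivalence of norms gives a point of this cube with
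\begin{align*}
|\Pi(\zeta_0,\rho,\lambda,w)|\geq c\,m(\rho).
\end{align*}
Choose $i'$ so that $g'=(z+\rho w,\lambda\rho,i')$ satisfies $(b,b')\in P_{g'}\times Q_{g'}$. Then $g\rightsquigarrow g'$.

Now let $\zeta$ range over $U$, and let the step range over its closed $2\delta$-ball. By \eqref{eq: slow}, $\Pi$ changes by at most $C(\mu+\delta)m(\rho)$, so it does not vanish. This connected set of parameters contains a transition and misses the boundary of the set of transitions. It therefore consists of transitions, which proves ($*$).

\textit{Step 3: the new relation.} Put
\begin{align*}
S'=\chi(Z),\quad d_1=\dist(\cdot,S\cup S'),\quad r'=\max\{r,c_1d_1\},
\end{align*}
where $c_1\leq1/20$ is small and controlled. Call $a$ \textit{new} if $r(a)<r'(a)$. For new $a$, we have $\dist(a,\Gamma)\leq(c_1/c_0)d_1(a)$. For small $c_1$, this has two consequences.

First, every $b\in\R\times\Omega$ with $|b-a|\leq r'(a)$ is at least as close to $\Gamma$ as to $S$. Hence
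\begin{align}\label{eq: near}
c_0\dist(b,\Gamma)\leq r(b).
\end{align}
Second, \eqref{eq: graph} gives $\dist(\pi a,Z)\geq d_1(a)/C$. Hence the ball $U(a)$ from Step 2, centered at $\zeta_0=\pi a$, has radius at least $1000\,r'(a)$. Both statements also hold when $d_1\equiv\infty$.

By Proposition \ref{prop: model}(a), a simple family of preorders $R^a$ encloses $T^{U(a)}_{2\delta}$ in $T^{U(a)}_\delta$. For new $a$, let $A_1(a)$ be the set of points $b$ with $t(b)-t(a)\leq r'(a)$ for which there are states $g\neq g'$ such that
\begin{align*}
a\in P_g,\quad gR^ag',\quad b\in Q_{g'},
\end{align*}
and the height of $g'$ is good for $\pi a$. We call $(g,g')$ a \textit{witness}. If it has duration $\tau$, then its two heights are at most $3\tau$ and $9\tau$. Thus
\begin{align}\label{eq: duration}
|z(g)-z(a)|\leq0.3\tau,\quad0.7\tau\leq t(b)-t(a)\leq21\tau ,
\end{align}
where $z(g)$ is the position of $g$. A path from $g$ to $g'$ stays within $9.3\tau$ of $z(a)$, so it stays over $U(a)$. It follows that $a\to b$.

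Put $A(a)=\{a\}\cup L(a)\cup A_1(a)$ for new $a$, and $A(a)=\{a\}$ otherwise. For new $a$, the set $A(a)$ is invariant under $L$ up to the time $t(a)+r'(a)$. This is clear at the point $a$. At $b\in A_1(a)$, apply ($*$) to the last state of a witness. At $b\in L(a)$, choose $g$ with position $z(a)$ and good height such that $(a,b)\in P_g\times Q_g$, and apply ($*$) to $g$.

Define
\begin{align*}
D'(a)=\bigcup_{b\in A(a)}\{y\in D(b):|y-b|\leq r(b)\}.
\end{align*}
This relation is simple and contained in $\to$. We show that it has range $r'$. Only new $a$ need to be checked. Follow an $s$-curve from a point $y$ in the above union, up to a finite time not exceeding $t(a)+r'(a)$. It remains in $D(b)$ until the time $t(b)+r(b)$. If it reaches that time, at a point $b'$, then $(b,b')\in L$ by \eqref{eq: near}. So $b'\in A(a)$, and we repeat the argument from $b'$. Since $r$ has a positive minimum on the curve, finitely many repetitions suffice.

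\textit{Step 4: finite rank.} By the closure properties above, it suffices to treat $A_1$. Fix $a_0$ and $\sigma$, and put $U_0=\pi a_0+500\sigma\B$. Let $(a,b)\in A_1$ satisfy \eqref{eq: window}. Then $\sigma\leq r'(a)$, so $U_0\subset U(a)$. A witness $(g,g')$ therefore lies in $(T^{U_0}_\delta)^*$. By \eqref{eq: duration}, its duration is in $[\sigma/21,3\sigma]$, and
\begin{align}\label{eq: restrict}
|z(g)-z(a_0)|\leq2\sigma,\qquad t(z(g'))\leq t(a_0)+5\sigma .
\end{align}
Let $R$ enclose $T^{U_0}_{\delta/2}$ in $T^{U_0}$. Proposition \ref{prop: model}(b), at the scale $\sigma/21$, covers all these witnesses by a controlled number of simple products $G\times G'\subset R$. Restrict the factors so that \eqref{eq: restrict} holds on them. The pairs $(a,b)$ are then covered by the products
\begin{align*}
\Big(\bigcup_{g\in G}P_g\Big)\times\Big(\bigcup_{g'\in G'}Q_{g'}\Big).
\end{align*}
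Any path whose ends satisfy \eqref{eq: restrict} has duration at most $7\sigma$ and stays over $U_0$. So $P_g\times Q_{g'}$ is contained in $\to$ for every $(g,g')\in R$ satisfying \eqref{eq: restrict}. The union of these sets, over all such pairs and all $a_0,\sigma$, is simple and serves as $D^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: reach}]
The set $\R^n$ is a Lipschitz graph, and it is exceptional by Lemma \ref{lem: base}. A simple superset of an exceptional set is exceptional. By Lemmas \ref{lem: induction} and \ref{lem: graphs}, we can replace one graph in an exceptional union by a controlled number of graphs of lower dimension. Remove all graphs of the highest dimension in this way, one at a time, and then proceed to the next dimension. After a controlled number of replacements, the empty set is exceptional.

We obtain a relation $D$ of finite rank and infinite range. Define $a\preceq b$ to mean that every set $D(y)$ containing $a$ also contains $b$. This is a simple preorder. It contains $\to_s$, because each $D(y)$ is invariant. It is contained in $D$, because $a\in D(a)$. This proves (i).

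For (ii), consider an $s$-curve on $[0,\tau]$ and a ball $x_0+\sigma\B$. Choose, each as early as possible, times $t_1<\dots<t_k\leq\tau-\sigma$ that are at least $\sigma$ apart and at which the curve is in the ball. The total time spent in the ball is at most $(k+1)\sigma$. The pairs $\big((0,x(t_i)),(\sigma,x(t_i+\sigma))\big)$ belong to $D$ and satisfy \eqref{eq: window} with $a_0=(0,x_0)$.

Suppose that the pairs with indices $i<l$ lie in the same product. Then an $s'$-curve of duration $\sigma$ leads from $x(t_l)$ to $x(t_i+\sigma)$, and the original curve leads back to $x(t_l)$. This is a closed $s'$-curve, which is excluded. Hence $k$ is controlled.
\end{proof}

\begin{Remark}
Let $X_0\subset\Omega$ be semialgebraic, and project the $\preceq$-image of $\{0\}\times X_0$ to $\Omega$. The result is a semialgebraic set that contains $X_0$, is invariant under $s$-curves, and consists of points reached from $X_0$ by $s'$-curves. Safety at level $s'$ therefore always has a semialgebraic certificate at level $s$, even for unbounded sets and times. Part (ii) is an analogue of the uniform length bound for polynomial gradient trajectories in \cite{dacunto}, with no potential given.
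\end{Remark}

\section{Stability analysis for perturbed and scaled dynamics}\label{sec: stability}
From now on, $\Omega=\R^n\setminus\{0\}$ and $u=f/\|f\|$. On $\Omega$, both \eqref{eq: sys} and \eqref{eq: scaled} have the form $\dot x\in\nu(x)(u(x)+\epsilon\B)$, with $\nu$ continuous and positive. The change of time $d\tau=\nu\,dt$ identifies their solutions in $\Omega$ with the $\epsilon$-curves.

If the origin is GAS for either system, then no $\epsilon$-curve is closed, and all $\epsilon$-curves satisfy
\begin{align}\label{eq: overshoot}
\|x(\tau)\|\leq\vartheta(\|x(0)\|,0).
\end{align}
This bound also prevents solutions of either system from leaving the origin. On compact annuli the two speeds are comparable, so uniform attraction passes from one system to the other. Thus \eqref{eq: sys} and \eqref{eq: scaled} are GAS for the same values of $\epsilon$.

\begin{Theorem}\label{thm: converse}
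Let $f$ be continuous and semialgebraic, and let the origin be GAS for \eqref{eq: sys} with some $\epsilon\in(0,1)$. For every $\epsilon'\in[0,\epsilon)$, there is a continuous, positive definite, radially unbounded semialgebraic function $W$, of class $C^1$ on $\R^n\setminus\{0\}$, such that
\begin{align}\label{eq: lyap}
\nabla W^Tf+\epsilon'\|\nabla W\|\|f\|\leq-\|f\|\quad\text{for all }x\neq0 .
\end{align}
The complexity of $W$ is bounded in terms of $n$, the complexity of $f$ and $\epsilon-\epsilon'$.
\end{Theorem}
\begin{proof}
Choose equally spaced levels $\epsilon'<s<s'<\epsilon$. Let $\preceq$ be the preorder of Theorem \ref{thm: reach} for $s$ and $s'$, and define the simple function
\begin{align*}
W_0(x)=\sup\{\tau:(0,x)\preceq(\tau,y)\text{ for some }y\in\Omega\}.
\end{align*}
Theorem \ref{thm: reach}(ii) for the levels $s'$ and $\epsilon$, together with \eqref{eq: overshoot}, bounds the duration of every $s'$-curve from $x$. In the other direction, $0$-curves have unit speed and come arbitrarily close to the origin. Hence
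\begin{align*}
\|x\|\leq W_0(x)\leq C\vartheta(\|x\|,0).
\end{align*}
Say that a function $W$ \textit{descends} along a curve if $W(x(\tau))+\tau$ is nonincreasing. By transitivity and shift invariance of $\preceq$, the function $W_0$ descends along all $s$-curves.

We regularize $W_0$ by a variable-radius form of the Lasry--Lions procedure \cite{lasry}, which preserves semialgebraicity. Put $\gamma=(s-\epsilon')/4$. By Lemma \ref{lem: facts}, there is a function
\begin{align*}
\varrho_1(x)=a_1(\|x\|+\|x\|^{-1})^{-k},
\end{align*}
with $a_1>0$ and a controlled integer $k\geq1$, such that $\varrho_1\leq\|x\|/4$, $\|\nabla\varrho_1\|\leq\gamma/2$, and $\|u(y)-u(x)\|\leq\gamma$ whenever $\|y-x\|\leq\varrho_1(x)$. For fixed $e\in\B$, the map $x\mapsto x+\varrho_1(x)e$ raises the level of a curve by at most $2\gamma$.

Let $b(e)=\|e\|^2/(1-\|e\|^2)$. Its Hessian is at least $2I$ on the open unit ball. Define
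\begin{align*}
W_1(x)=\sup_{\|e\|<1}\left[W_0(x+\varrho_1(x)e)-b(e)\right].
\end{align*}
Each term descends along $(s-2\gamma)$-curves, so $W_1$ does too. Moreover, $\|x\|\leq W_1(x)\leq C\vartheta(2\|x\|,0)$.

Since $W_0$ is locally bounded, only vectors $e$ in a compact subset of the open ball matter near a given point. In the variable $y=x+\varrho_1(x)e$, the function $W_1$ is thus locally a supremum of functions $W_0(y)-b((y-x)/\varrho_1(x))$ with uniformly bounded Hessians in $x$. So $W_1$ is locally semiconvex on $\Omega$.

Let $\Theta(x)$ be the least $\Theta\geq0$ such that $W_1+\Theta\|\cdot\|^2/2$ is convex on $x+\frac14\|x\|\B$. This function is simple and locally bounded. Choose $\varrho_2$ with the same form and properties as $\varrho_1$, and with $\varrho_2^2\Theta\leq1$. Define $W(0)=0$ and
\begin{align*}
W(x)=\min_{\|e\|<1}\left[W_1(x+\varrho_2(x)e)+b(e)\right].
\end{align*}
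The bracket is strongly convex in $e$ and tends to infinity at the unit sphere, so it has a unique minimizer. Danskin's theorem, applied in the variable $y=x+\varrho_2(x)e$, shows that $W$ is $C^1$ on $\Omega$.

The function $W$ is simple, satisfies $\frac34\|x\|\leq W\leq W_1$, and descends along $\epsilon'$-curves. Apply the last property to solutions of $\dot x=u(x)+e$, with $e\in\epsilon'\B$ constant. This gives $\nabla W^T(u+e)\leq-1$. Maximizing over $e$ and multiplying by $\|f\|$ proves \eqref{eq: lyap}.
\end{proof}

\begin{Remark}
For $\epsilon'>0$, inequality \eqref{eq: lyap} contains the angle condition of \cite{absil}. As in \cite{barta}, this makes $f$ a gradient field for a suitable metric. Put $e=-\nabla W/\|\nabla W\|$ and $\kappa=u^Te\geq\epsilon'$. Then $f=-P\nabla W$ on $\Omega$, where
\begin{align*}
P=\frac{\|f\|}{\kappa\|\nabla W\|}\left(I+uu^T-ee^T\right).
\end{align*}
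The eigenvalues of the last factor lie between $1-\sqrt{1-\kappa^2}$ and $1+\sqrt{1-\kappa^2}$. So $P$ is positive definite, with condition number at most $4/\epsilon'^2$. Away from the origin, every continuous semialgebraic system with a positive margin is thus a preconditioned gradient flow of a semialgebraic function.
\end{Remark}

\begin{Remark}
The margin cannot be dropped from Theorem \ref{thm: converse}, by \cite[Theorem 11.1]{gasanov}. Nor can $W$ be required to be polynomial, or analytic at the origin. The homogeneous cubic GAS field in \cite{liu} has no such Lyapunov function. It has a positive margin, because it has a smooth homogeneous Lyapunov function away from the origin \cite{rosier}, whose gradient makes an angle with $f$ that is constant along rays.
\end{Remark}

We now return to the scaled system. If $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, then semialgebraicity gives constants $\ell,\alpha,\beta>0$ with
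\begin{align}\label{eq: growth}
\|f(x)\|\geq\begin{cases}\ell\|x\|^\alpha,&\|x\|\leq1,\\ \ell\|x\|^\beta,&\|x\|\geq1.\end{cases}
\end{align}

\begin{Theorem}\label{thm: equivalence}
Let $f$ be continuous and semialgebraic, with $f(0)=0$, and let \eqref{eq: growth} hold. Let $0<p<1$ and $q<0$ satisfy
\begin{align}\label{eq: exponents}
\alpha(1-p)<1<\beta(1-q).
\end{align}
For each $\epsilon_*\in(0,1]$, the following are equivalent.
\begin{itemize}
\item[(i)] The origin is GAS for \eqref{eq: sys} for all $\epsilon\in[0,\epsilon_*)$.
\item[(ii)] The origin is FxTS for \eqref{eq: scaled} for all $\epsilon\in[0,\epsilon_*)$.
\item[(iii)] For each $\epsilon'\in[0,\epsilon_*)$, inequality \eqref{eq: lyap} has a continuous, positive definite, radially unbounded semialgebraic solution $W$ of class $C^1$ on $\R^n\setminus\{0\}$.
\end{itemize}
When they hold, the settling time in (ii) satisfies
\begin{align}\label{eq: time}
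T_{\max}\leq C\left(\frac{\ell^{p-1}}{2^{1-\alpha(1-p)}-1}+\frac{\ell^{q-1}}{1-2^{1-\beta(1-q)}}\right),
\end{align}
where $C$ depends only on $n$, the complexity of $f$ and $\epsilon_*-\epsilon$.
\end{Theorem}
\begin{proof}
Theorem \ref{thm: converse} shows that (i) implies (iii). Conversely, \eqref{eq: lyap} gives $\dot W\leq-\|f\|$ along nonzero solutions of \eqref{eq: sys} at level $\epsilon'$, so (iii) implies (i). Statement (ii) implies (i) by the change of time above.

Assume (i), and fix $\epsilon<\epsilon_*$. Apply Theorem \ref{thm: reach}(ii) with the levels $\epsilon$ and $(\epsilon+\epsilon_*)/2$. Every $\epsilon$-curve spends a total time of at most $C2^k$ in the shell $2^k\leq\|x\|<2^{k+1}$, for each $k\in\mathbb Z$. For \eqref{eq: scaled}, we have $\nu=\|f\|^{1-p}+\|f\|^{1-q}$. On this shell, $\nu\geq(\ell2^{k\alpha})^{1-p}$ if $k<0$, and $\nu\geq(\ell2^{k\beta})^{1-q}$ if $k\geq0$. A solution of \eqref{eq: scaled} therefore spends at most
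\begin{align*}
C\sum_{k<0}\ell^{p-1}2^{k(1-\alpha(1-p))}+C\sum_{k\geq0}\ell^{q-1}2^{k(1-\beta(1-q))}
\end{align*}
time units away from the origin. By \eqref{eq: exponents}, both series converge, and their sum is the bound \eqref{eq: time}. Since \eqref{eq: scaled} is GAS, this proves (ii).
\end{proof}

\begin{Remark}
The bound \eqref{eq: time} involves no convergence rate or overshoot constant of the original system. Condition \eqref{eq: exponents} cannot be weakened in general: it is necessary for the stable scalar field with equality in \eqref{eq: growth}. The field \eqref{eq: focus} satisfies \eqref{eq: growth} and shows that GAS at $\epsilon=0$ alone is not sufficient.
\end{Remark}

Although exact stability is undecidable, the complexity bound shows that algebraic conditions on the coefficients locate the margin to any fixed accuracy.

\begin{Corollary}
Fix $n$, $d$ and $0\leq\epsilon'<\epsilon<1$. There is a semialgebraic set of polynomial vector fields on $\R^n$ of degree at most $d$ that contains every such field that is GAS at level $\epsilon$, and contains only fields that are GAS at level $\epsilon'$. Moreover, there is an algorithm that, given a polynomial field with rational coefficients, halts exactly when the field is GAS at some positive level.
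\end{Corollary}
\begin{proof}
Consider the statement that $f$ vanishes exactly at the origin and has a function $W$ as in Theorem \ref{thm: converse}, of complexity at most $M$. It is a first-order condition on the coefficients of $f$, and it implies GAS at level $\epsilon'$. Taking for $M$ the bound of Theorem \ref{thm: converse} proves the first claim. For the second, enumerate all $M$ and all rational $\epsilon'\in(0,1)$, and test the condition by Tarski's decision procedure.
\end{proof}

\section{Conclusions}\label{sec: conclusions}
For continuous semialgebraic systems, global asymptotic stability with a positive margin is equivalent to the existence of a semialgebraic Lyapunov function satisfying \eqref{eq: lyap} with some $\epsilon'>0$. When $\|f\|$ is radially unbounded, it is also equivalent to fixed-time stability of the suitably scaled system with the same margin. Both results follow from a semialgebraic description of reachability up to a small error in the velocity.

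The complexity bounds obtained here are not explicit, and the proof does not give an efficient way to compute $W$. Continuity of the field is used in Lemma \ref{lem: base} and in the regularization, so sliding-mode systems are not covered. Extensions to discontinuous fields, and to control systems in which an input competes with the disturbance, are left for future work.

\end{document}
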